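# Moving First in Competitive Influence Maximization: A Sharp Budget Threshold and a Nearly Linear Time Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximation algorithms for competitive influence maximization serve the *follower*, who already knows the rival's seeds. We study the *leader*, who commits to $a$ seeds and then faces a follower that sees them and places $b$ seeds. We show that this problem has a sharp threshold at $a=b$.

Let $\Delta=1-b/a>0$, and let $OPT_a$ be the best spread of $a$ seeds without competition. In every General Competitive Independent Cascade (GCIC) model that is fair to the leader, some seed set keeps $\Omega(\Delta)\,OPT_a$ against every response, and this order is optimal. Under the Distance-based and Wave propagation models, we compute a seed set that keeps $\Delta^2OPT_a/20$ in expectation, in time $O((m+n)\Delta^{-3}\log n)$. A variant approaches the optimal ratio $1-1/e$ as $a/b$ grows. In contrast, for every fixed ratio $b/a\ge1$ and every GCIC model, no polynomial-time algorithm achieves ratio $n^{-1/30}$ unless NP = RP.

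## I. Introduction

Influence maximization asks for a few seed nodes from which a cascade spreads as far as possible. Kempe et al. [2] gave a $(1-1/e-\epsilon)$-approximation under the Independent Cascade model. Reverse sampling [3], [4] made this guarantee practical.

When two products compete, the order of moves matters. Lin and Lui [1] introduced the GCIC model, in which every node follows one of its nearest seeds. Their TCIM framework gives the second player a $(1-1/e-\epsilon)$-approximate response in any such model. This leaves a question for the incumbent: *how should one choose seeds when a rival will see them and respond?*

Ignoring the rival can be disastrous. Suppose $x$ points to $y$, $y$ points to a large audience, and there are $a-1$ isolated nodes. The best monopoly solution takes $x$ and the isolated nodes, and one rival seed at $y$ then captures the whole audience. The greedy analysis does not help, because the leader's objective is a minimum of exponentially many submodular functions. Randomizing does not obviously help either, because the follower sees the outcome. We know of no earlier approximation guarantee for the leader's spread on general networks.

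**Contributions.** Write $\Delta=1-b/a$.

- **Any budget advantage suffices.** In every fair GCIC model with $a>b$, the leader can secure $\Delta\,OPT_a/54$ (Theorem 1). No bound above $\Delta\,OPT_a$ holds in general (Theorem 4).
- **A general algorithm.** In every fair GCIC model, a polynomial-time algorithm secures $\Omega(\Delta)OPT_a$ against any given follower algorithm, such as TCIM. When $a\ge13b$, it secures $\Omega(OPT_a)$ against all responses (Theorem 1).
- **Nearly linear time up to the threshold.** Under the Distance-based and Wave propagation models, we secure $\Delta^2OPT_a/20$ against all responses for every $a>b$, in time $O((m+n)\Delta^{-3}\log n)$. A variant approaches $1-1/e$ as $a/b\to\infty$ (Theorem 2).
- **Hardness beyond the threshold.** For $b\ge a$, approximation within $n^{-1/30}$ is NP-hard. For $b<a$, it is NP-hard to beat $2\Delta/(1+\Delta)$ (Theorem 3).

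Section II reviews earlier work and Section III defines the problem. Section IV develops the general framework, and Section V treats specific propagation models. Section VI proves the limits, and Section VII concludes.

## II. Background and Related Work

**Single Source Influence Maximization.** The reverse sampling algorithms of [3], [4] have running times proportional to the budget. Seddighin [5] and Zhang [6] removed this factor. We use [6, Theorem 1.1]: for any budget and $\epsilon\le1/4$, a $(1-1/e-\epsilon)$-approximate seed set can be found with probability $1-\delta$ in expected time $O((m+n)\epsilon^{-3}\log(2n/\delta))$. Section V also borrows two devices from [6]. One reserves some budget for nodes weighted by in-degree, and the other stops sampling when an accumulated statistic reaches a target.

**Competitive Influence Maximization.** Guarantees for the follower appear in [1], [7]–[9]. Bharathi et al. [8] raised the question of first-mover strategies and treated special graphs. Kostka et al. [10] proved NP-hardness for the first player. With deterministic edges, the problem is a form of Hakimi's centroid problem [11] and of the discrete Voronoi game, in which the second player can win almost everything [12]. Ansari et al. [13] note the lack of a method for the first player and use single source algorithms instead. Algorithms for submodular zero-sum games [14] compute mixed strategies whose outcome is hidden from the opponent.

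**Committee Selection.** The closest techniques come from social choice. Stable lotteries [15] and approximately stable committees [16] show that an election has a small committee that no single challenger beats by much. Charikar et al. [17] score candidates by a convex function of their rank under a lottery, an idea we use in Section V. Song et al. [18] use a fixed-point theorem to obtain $a$ candidates against which any challenger wins at most a $\beta+(1-\beta)^a$ fraction of the voters. Summing their estimate over $b$ challengers shows that, for complete rankings, a committee keeping an $\Omega(\Delta^2)$ share exists.

These arguments need each voter to have a preference order, which a GCIC model need not provide. Section IV uses no order, and even for elections it improves $\Delta^2$ to the optimal order $\Delta$. Section V handles partial, implicitly given rankings and competes with $OPT_a$ in nearly linear time.

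## III. The First-Mover Problem

### A. Fair GCIC Models

The network $G=(V,E)$ has $n\ge2$ nodes and $m$ edges. Each edge is live independently with a given probability. A *world* $\omega=(g,v)$ consists of the live-edge graph $g$ and a uniformly random root $v$.

Given leader seeds $A$ and follower seeds $B$, the root adopts the product of one of its nearest seeds in $g$, if any seed reaches it. A specific model fixes the probability $f_\omega(A|B)$ that this product is the leader's. Put
$$\sigma(A|B)=n\,\mathbb E f_\omega(A|B),\qquad \sigma(A)=\sigma(A|\emptyset),\qquad OPT_k=\max_{|A|\le k}\sigma(A).$$
Submodularity of $\sigma$ gives $OPT_k\ge(k/a)OPT_a$ for $k\le a$.

In the GCIC model of [1], the follower's score in each world is monotone and submodular. That score is $1-f_\omega(A|B)$ when $A$ reaches $v$, and otherwise $f_\omega(A|B)=0$. Hence:

- **(F1)** $f_\omega(A|\cdot)$ is nonincreasing and supermodular.

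**Definition 1 (Fair model).** A GCIC model is *fair* if $f_\omega$ extends to all pairs $A,B\subseteq V$, with values in $[0,1]$, so that (F1) and the following hold.

- **(F2)** $f_\omega(\cdot|B)$ is nondecreasing and submodular.
- **(F3)** $f_\omega(A|B)+f_\omega(B|A)\ge1$ whenever $A$ reaches $v$.

If a rule treats the two products alike, (F2) and (F3) follow from (F1). The extension to overlapping sets is an addition to [1]. It is used only inside our algorithms and proofs.

The Distance-based and Wave propagation models [7] are fair (Section V-A). So is the Campaign-Oblivious Independent Cascade model (COICM) [9] when the leader wins ties. Section VI shows that no guarantee relative to $OPT_a$ is possible when the follower wins all ties.

Nonnegative submodular functions are subadditive. So every nonnegative combination $W$ of the functions $f_\omega$ satisfies
$$W\Big(\bigcup_iA_i\,\Big|\,B\Big)\le\sum_iW(A_i|B),\tag{1}$$
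$$W(A|Z)-W\Big(A\,\Big|\,Z\cup\bigcup_iB_i\Big)\le\sum_i\big[W(A|Z)-W(A|Z\cup B_i)\big].\tag{2}$$

### B. Problem Definition

**Definition 2 (First-Mover Problem).** Given budgets $1\le a,b\le n$, find a set $A$ of at most $a$ nodes maximizing
$$\operatorname{val}(A)=\min_{B\subseteq V\setminus A,\ |B|\le b}\sigma(A|B).$$
We denote the maximum by $VAL$.

We write $\operatorname{val}^\circ(A)\le\operatorname{val}(A)$ for the same minimum taken over all $B\subseteq V$ with $|B|\le b$. For a randomized algorithm we bound $\mathbb E\operatorname{val}(A)$, so the follower responds to the realized set.

The leader never receives more than $OPT_a$. Our guarantees relative to $OPT_a$ are therefore approximation ratios for $VAL$. They also apply when the follower maximizes its own spread.

## IV. A Solution Framework for Every Fair Model

### A. Basic Definitions and High Level Idea

The framework has three steps. We first find a lottery over large seed sets that does well against a follower who cannot see its outcome. We then show that a sample from this lottery does well even after it is revealed. Finally, we use the follower's own responses to reduce the budget to any $a>b$.

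Fix a nonempty set $S$, and restrict attention to the worlds it reaches:
$$W(A|B)=\mathbb E\,[f_\omega(A|B)\mid S\text{ reaches }v]\in[0,1].$$
Then $\sigma(A|B)\ge\sigma(S)W(A|B)$. By (F3),
$$W(A|B)+W(B|A)\ge1\quad\text{whenever }A\supseteq S.\tag{3}$$
For a distribution $D$ over seed sets, define
$$\operatorname{blind}_t(D)=\min_{|B|\le t}\mathbb E_{F\sim D}W(F|B),\qquad \operatorname{seen}(D)=\mathbb E_{F\sim D}\min_{|B|\le b}W(F|B).$$
Thus $\mathbb E_{F\sim D}\operatorname{val}^\circ(F)\ge\sigma(S)\operatorname{seen}(D)$.

### B. From Lotteries to Commitments

A response tailored to one sample is independent of all other samples. The next lemma exploits this to move the minimum inside the expectation.

**Lemma 1.** Every $D$ satisfies $\operatorname{seen}(D)\ge\frac23\big(\operatorname{blind}_{2b}(D)-\frac13\big)$.

*Proof.* Fix $j\ge2$ and $Z\subseteq V$. Draw $F_1,\dots,F_j$ independently from $D$. Let $B_i$, a function of $F_i$ alone, minimize $W(F_i|B)$ over $|B|\le b$. Write $F=\bigcup_iF_i$, $F_{-i}=\bigcup_{l\ne i}F_l$ and $C=Z\cup\bigcup_iB_i$. By monotonicity, (1) and (2),
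$$\begin{aligned}\sum_iW(F_i|B_i)&\ge W(F|C)\\&\ge\sum_iW(F|Z\cup B_i)-(j-1)W(F|Z)\\&\ge\sum_iW(F_{-i}|Z\cup B_i)-(j-1)W(F|Z).\end{aligned}$$
Since $B_i$ is independent of $F_{-i}$, taking expectations gives
$$\operatorname{seen}(D)\ge\min_{|B|\le b}\mathbb E\,W(F_{-1}|Z\cup B)-\Big(1-\frac1j\Big)\mathbb E\,W(F|Z).\tag{4}$$

Let $\mu=\min_{|B|\le b}\mathbb E\,W(F_1\cup F_2|B)$, and let $B^*$ attain this minimum. Apply (4) with $(j,Z)=(3,\emptyset)$ and with $(j,Z)=(2,B^*)$:
$$\operatorname{seen}(D)\ge\mu-\tfrac23,\qquad \operatorname{seen}(D)\ge\operatorname{blind}_{2b}(D)-\tfrac\mu2.$$
Adding half of the first inequality to the second proves the lemma. ∎

### C. Finding the Lottery

For the algorithms in this section, we assume that $f_\omega$ can be evaluated in polynomial time. Algorithm 1 runs Hedge [19] over the $n$ nodes. For payoffs in $[0,1]$, Hedge has regret $O(\sqrt{T\log n})$ after $T$ rounds.

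**Algorithm 1** Commit$(k)$

1. Use [4] to find $k$ nodes $S$ with $\mathbb E\sigma(S)\ge0.6\,OPT_k$. Set $s=12b$.
2. For $t=1,\dots,T$, where $T=\Theta(b^2\log n)$:
   - Let $x_t$ be Hedge's current distribution. Form $X_t$ and $Z_t$ from $s$ independent draws from $x_t$ each.
   - By rejection sampling, draw a world $\omega$ whose root is reached by $S$.
   - Give each node $u$ the payoff $f_\omega(S\cup X_t|S\cup Z_t)-f_\omega(S\cup X_t|S\cup Z_t\cup\{u\})$.
3. Choose $t$ uniformly. Return $S$ together with $s$ fresh draws from $x_t$.

**Lemma 2.** Let $1\le k\le n$.

(a) Some set $F$ with $|F|\le k+2b$ has $\operatorname{val}^\circ(F)\ge OPT_k/9$.

(b) In expected polynomial time, Commit$(k)$ returns $F$ with $|F|\le k+12b$ and $\mathbb E\operatorname{val}^\circ(F)\ge OPT_k/34$.

*Proof.* (a) Let $S$ attain $OPT_k$. Let $B$ be any random set of at most $2b$ nodes, and let $B'$ be an independent copy. By (3) and symmetry,
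$$\mathbb E\,W(S\cup B'|B)\ge\mathbb E\,W(S\cup B'|S\cup B)\ge\tfrac12.$$
The minimax theorem therefore gives a distribution $D$ on sets of size at most $k+2b$ with $\operatorname{blind}_{2b}(D)\ge\frac12$. This copying argument is the one behind stable lotteries [15], [16]. Lemma 1 now gives $\operatorname{seen}(D)\ge\frac19$.

(b) Fix $S$. Rejection sampling needs at most $n$ trials in expectation, and the payoffs lie in $[0,1]$. Let $P_t(u)$ be the expected payoff of $u$ in round $t$ given the past, and put
$$R=\max_u\frac1T\sum_t\big(P_t(u)-\langle P_t,x_t\rangle\big).$$
For each $u$, this sum differs from its realized version by a martingale with bounded increments. The regret bound, Azuma's inequality and a union bound give $\mathbb ER\le O(\sqrt{\log n/T})$. Choose $T$ so that $\mathbb ER\le1/(240b)$.

Let $\psi_t(z)=\mathbb E\,W(S\cup X|S\cup Z)$, where $X$ and $Z$ consist of $s$ and $z$ independent draws from $x_t$. By (3), $\psi_t(s)\ge\frac12$. By (F1), $\psi_t$ is convex. Hence
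$$\langle P_t,x_t\rangle=\psi_t(s)-\psi_t(s+1)\le\frac{\psi_t(0)-\psi_t(s)}s\le\frac1{2s}.$$

Let $D$ be the output distribution given $x_1,\dots,x_T$. For $|B|\le2b$, monotonicity and (2) give
$$\mathbb E_{F\sim D}W(F|B)\ge\frac1T\sum_t\Big(\psi_t(s)-\sum_{u\in B}P_t(u)\Big)\ge\frac12-\frac bs-2bR.$$
By Lemma 1, $\mathbb E\operatorname{seen}(D)\ge\frac23(\frac1{12}-\frac1{120})=\frac1{20}$. Finally, $0.6/20>1/34$. ∎

### D. Budget Transfer

The set $F$ may exceed the leader's budget. Algorithm 2 presents it to the follower in small pieces, each time adopting the follower's previous answer as leader seeds. Here $\mathcal A$ is any procedure, possibly randomized, that answers a seed set with at most $b$ nodes.

**Algorithm 2** Transfer$(F,\mathcal A)$

1. Split $F$ into $J=\lceil|F|/(a-b)\rceil$ pieces $F_1,\dots,F_J$ of size at most $a-b$. Set $B_0=\emptyset$ and $T=2J-1$.
2. For $t=1,\dots,T$:
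   - Set $A_t=B_{t-1}\cup F_{(t+1)/2}$ if $t$ is odd, and $A_t=B_{t-1}$ if $t$ is even.
   - Set $B_t=\mathcal A(A_t)$.
3. Return $A_t$ for a uniformly random $t$.

**Lemma 3.** Every $A_t$ has at most $a$ nodes, and $\sum_{t=1}^T\sigma(A_t|B_t)\ge\operatorname{val}^\circ(F)$.

*Proof.* The size bound is immediate. Let $P$ and $Q$ be the unions of the $A_t$ over odd and even $t$, respectively. The set $Q\cup B_T$ contains $B_t$ for every odd $t$, and $P$ contains $B_t$ for every even $t$. By (1) and monotonicity,
$$\sigma(P|Q\cup B_T)+\sigma(Q|P)\le\sum_t\sigma(A_t|B_t).$$
Inequality (2) and property (F3) give
$$\sigma(P|Q\cup B_T)\ge\sigma(P|B_T)+\sigma(P|Q)-\sigma(P),\qquad \sigma(Q|P)\ge\sigma(P)-\sigma(P|Q).$$
So the sum is at least $\sigma(P|B_T)$. Since $P\supseteq F$, this is at least $\operatorname{val}^\circ(F)$. ∎

### E. The Framework as a Whole

**Theorem 1.** Consider any fair GCIC model, with $a>b$ and $\Delta=1-b/a$.

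(a) $VAL\ge\Delta\,OPT_a/54$.

(b) For any follower procedure $\mathcal A$, expected polynomial time and $O(1/\Delta)$ calls to $\mathcal A$ suffice to find at most $a$ nodes $A$ with $\mathbb E\,\sigma(A|\mathcal A(A))\ge\Delta\,OPT_a/900$.

(c) If $a>12b$, expected polynomial time suffices to find at most $a$ nodes $A$ with $\mathbb E\operatorname{val}(A)\ge(1-12b/a)\,OPT_a/34$.

*Proof.* (a) Take $F$ from Lemma 2(a) with $k=a$. Then $J\le(a+2b)/(a-b)+1\le3/\Delta$, so $T\le6/\Delta$. Apply Lemma 3 with $\mathcal A$ returning a minimizer in Definition 2. Some $A_t$ then has $\operatorname{val}(A_t)\ge OPT_a/(9T)$.

(b) Run Transfer(Commit$(a),\mathcal A$). Now $T\le26/\Delta$, and $26\cdot34<900$.

(c) Run Commit$(a-12b)$. ∎

In particular, a single extra seed guarantees the leader an $\Omega(1/a)$ fraction of the monopoly optimum.

## V. Nearly Linear Time under Specific Propagation Models

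We now give an algorithm that works for every $a>b$ and needs no access to the follower.

### A. Ranked Models

Call a model *ranked* if each world has a random ordering of the nodes that reach the root, independent of the seeds, such that the root follows the first seed in this ordering. Let $\pi$ be the resulting random list, including the randomness of the world.

We give shared seeds to the leader. Then $\sigma(A|B)/n$ is the probability that $\pi$ meets $A$ and no node of $B$ strictly precedes the first node of $A$. For fixed $\pi$ and $B$, this event says that $A$ hits a fixed set. For fixed $\pi$ and a set $A$ meeting it, the event says that $B$ misses a fixed set. So (F1) and (F2) hold, and (F3) is immediate.

Let $c(u)=1+\operatorname{indeg}(u)$, so that $\sum_uc(u)=m+n$.

**Lemma 4.** The Distance-based and Wave propagation models are ranked. Revealing the first $i$ entries of $\pi$, or finding that it has only $i-1$, takes time $O(1+\sum_{j<i}c(\pi_j))$.

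*Proof.* In the Distance-based model, the root follows a uniformly random nearest seed. Run a reverse breadth-first search from the root, sampling edges when they are first examined, and list each layer in uniformly random order.

In the Wave model, a non-seed node at distance $d$ from the seeds copies a uniformly random live in-neighbor at distance $d-1$. Equivalently, each node independently orders its live in-neighbors at random and copies the first one at distance $d-1$. Following the copies from the root traces the lexicographically first of the shortest reverse paths to the seed set. A reverse breadth-first search using these orders lists nodes by distance, and then by their lexicographically first shortest path. So it lists the end of the traced path before every other seed.

In both searches, producing an entry requires scanning only the in-edges of earlier entries. ∎

The leader's payoff in COICM with leader priority is at least its payoff in the Distance-based model, so our guarantees carry over. The continuous-time model of [8] is also ranked. There, Dijkstra's algorithm generates $\pi$ at the cost of an extra logarithmic factor.

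### B. Computing Fractional Seeds

For a parameter $\theta>0$, put
$$\phi(x)=\max\{0,1-x/\theta\},\qquad\Phi(x)=\int_0^x\phi.$$
The function $\phi$ is convex, $\Phi$ is concave, and $\frac12\min\{x,\theta\}\le\Phi(x)\le\min\{x,\theta\}$.

Given masses $y\in\mathbb R_{\ge0}^V$ and a list $\pi$, let $Y$ be the total mass on $\pi$. For $u\in\pi$, let $r(u)$ be the mass up to and including $u$, and set $p(u)=\phi(r(u))$. Set $p(u)=0$ for $u\notin\pi$. Since $\phi$ is nonincreasing,
$$\sum_uy_u\,p(u)\le\Phi(Y).\tag{5}$$
Define $P_u(y)=\mathbb E_\pi\,p(u)$, which is convex in $y$, and $H(y)=\mathbb E_\pi\Phi(Y)$, which is concave. We seek masses under which no node scores much above the average allowed by (5).

Algorithm 3 uses sampled self-play, in the spirit of [20]. Let $\beta=1/(20n(n+1))$ and $\lambda=\ln(n/\beta)$.

**Algorithm 3** SelfPlay$(s,\theta,\epsilon)$

1. Set $w_u=1$ for all $u$, and set $h=0$.
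2. While $h<s\lambda/\epsilon^2$:
   - Define, implicitly, $y_u=s\big((1-\epsilon)\,w_u/\|w\|_1+\epsilon\,c(u)/(m+n)\big)$.
   - Reveal a fresh list $\pi$ until its mass reaches $\theta$ or it ends.
   - Multiply $w_u$ by $1+\epsilon p(u)$ for each revealed $u$, and add $\Phi(Y)$ to $h$.
3. Return the average $\bar y$ of the vectors $y$ over all rounds.

The truncation is exact, because $\phi$ vanishes and $\Phi$ is constant beyond $\theta$.

**Lemma 5.** Let $\epsilon\le1/20$ and $\epsilon\le\theta\le s\le n$. Algorithm 3 uses $O((m+n)\epsilon^{-3}\log n)$ arithmetic operations. With probability at least $1-1/(20n)$,
$$s\,P_u(\bar y)\le(1+6\epsilon)H(\bar y)\quad\text{for all }u\in V.\tag{6}$$

*Proof.* **Running time.** Every node has $y_u\ge\epsilon s\,c(u)/(m+n)$. By Lemma 4, a round costs
$$O\Big(1+\frac{m+n}{\epsilon s}\min\{Y,\theta\}\Big)=O\Big(\frac{m+n}{\epsilon s}\,\Phi(Y)\Big).$$
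The constant term is absorbed because both $Y$ and $\theta$ are at least $\epsilon s/(m+n)$. The final value of $h$ is at most $s\lambda/\epsilon^2+\theta$, which gives the stated total. To compute $\bar y$ within this bound, keep a running sum of $1/\|w\|_1$. Update the accumulated mass of $u$ only when $w_u$ changes and at the end.

**Accuracy.** Let $y_t$ be the vector used in round $t$. By (5), a round multiplies $\|w\|_1$ by at most $1+\epsilon\Phi(Y)/((1-\epsilon)s)$. Therefore
$$\ln w_u\le\ln n+\frac{\epsilon h}{(1-\epsilon)s}.\tag{7}$$

For $z\in[0,1]$ we have $(1+\epsilon z)^{-1}\le1-\frac{\epsilon z}{1+\epsilon}$ and $e^{\epsilon z/(1+\epsilon)}\le1+\epsilon z$. So the $n+1$ processes
$$\frac1{w_u}\exp\Big(\frac\epsilon{1+\epsilon}\sum_tP_u(y_t)\Big)\quad(u\in V),\qquad \exp\Big(\frac{\epsilon h}{(1+\epsilon)\theta}-\frac\epsilon\theta\sum_tH(y_t)\Big)$$
are nonnegative supermartingales starting at $1$. By Ville's inequality, with probability at least $1-(n+1)\beta$ none of them ever exceeds $1/\beta$.

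At termination, $\lambda\le\epsilon^2h/s$. Using (7) and $\theta\le s$, we obtain
$$s\sum_tP_u(y_t)\le(1+\epsilon)\Big(\frac1{1-\epsilon}+\epsilon\Big)h,\qquad(1-\epsilon-\epsilon^2)\,h\le(1+\epsilon)\sum_tH(y_t).$$
For $\epsilon\le1/20$, these give $s\sum_tP_u(y_t)\le(1+6\epsilon)\sum_tH(y_t)$. Convexity of $P_u$ and concavity of $H$ yield (6). ∎

### C. Node Selection

From now on, all masses refer to $\bar y$, whose total is the integer $s$. Form $X$ from $s$ independent draws from $\bar y/s$, and let $A\supseteq X$. If $\pi$ meets $A$, let $r_A$ be the mass strictly before the first node of $A$. Otherwise put $r_A=\infty$. We need two observations.

**A bound for all responses at once.** If $u\in B$ strictly precedes the first node of $A$, then $p(u)\ge\phi(r_A)$. So for any $K\ge1$,
$$\mathbf 1[\text{leader wins }\pi]\ge\min\{1,K\phi(r_A)\}-K\sum_{u\in B}p(u).$$
Taking expectations and using (6),
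$$\frac{\operatorname{val}(A)}n\ge\mathbb E_\pi\min\{1,K\phi(r_A)\}-(1+6\epsilon)\frac{Kb}s\,H(\bar y).\tag{8}$$

**The position of the first seed.** Fix $\pi$. Lay out the nodes as consecutive intervals of $[0,s]$ with lengths $\bar y_u$, starting with the nodes of $\pi$ in order. Generate $X$ from $s$ uniform points, and let $\xi$ be the smallest. Then $\Pr[\xi>x]\le e^{-x}$. If $\xi<Y$, then $\pi$ meets $X$. Whenever $\pi$ meets $A$, we have $r_A\le\min\{\xi,Y\}$.

**Theorem 2.** Consider the Distance-based model, the Wave propagation model, or COICM with leader priority. Let $a>b$, $\Delta=1-b/a$ and $\rho=a/b$.

(a) In time $O((m+n)\Delta^{-3}\log n)$, one can find at most $a$ nodes $A$ with
$$\mathbb E\operatorname{val}(A)\ge\frac{\Delta^2}{20}\,OPT_a.$$

(b) Let $\rho\ge e^2$ and $0<\epsilon_0\le1/4$. In expected time $O((m+n)\epsilon_0^{-3}\log n)$, one can find at most $a$ nodes $A$ with
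$$\mathbb E\operatorname{val}(A)\ge\Big(1-\frac1e-\epsilon_0-O\Big(\frac{\log\rho}{\sqrt\rho}\Big)\Big)OPT_a.$$

*Proof.* (a) Run SelfPlay with $s=a$, $\theta=0.9\Delta$ and $\epsilon=\Delta/60$, and return $A=X$. Fix any $\bar y$ satisfying (6). We have
$$(1+6\epsilon)\,b/a=(1+0.1\Delta)(1-\Delta)\le1-\theta\le e^{-\theta}.$$
The function $\phi(x)\mathbf 1[x<Y]$ is nonincreasing. So for each $\pi$,
$$\mathbb E_X\,\phi(r_A)\ge\mathbb E\big[\phi(\xi)\mathbf 1[\xi<Y]\big]\ge\int_0^Y\phi(x)e^{-x}\,dx.$$
Thus (8) with $K=1$ gives
$$\frac{\mathbb E_X\operatorname{val}(A)}n\ge\mathbb E_\pi\int_0^Y\phi(x)\big(e^{-x}-e^{-\theta}\big)dx.$$
The integrand is nonnegative, nonincreasing and zero beyond $\theta$. Its integral over $[0,\theta]$ is at least $e^{-\theta}\int_0^\theta\phi(x)(\theta-x)\,dx=e^{-\theta}\theta^2/3$. Writing $\nu=\mathbb E_\pi\min\{1,Y/\theta\}$, we get
$$\mathbb E_X\operatorname{val}(A)\ge n\nu\,e^{-\theta}\theta^2/3.$$

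It remains to compare $\nu$ with $OPT_a$. Let $A^*$ attain $OPT_a$. If $\pi$ meets $A^*$, then $\sum_{u\in A^*}p(u)\ge\phi(Y)=1-\min\{1,Y/\theta\}$. By (6) and $H(\bar y)\le\theta\nu$,
$$OPT_a/n\le\nu+1.1\,H(\bar y)\le2\nu.$$
Since (6) holds with probability at least $0.95$, the ratio is at least $0.95\,e^{-0.9}(0.81\Delta^2)/6>\Delta^2/20$.

(b) Set $\theta=\ln\rho\ge2$, $s=\lceil\theta\sqrt{ab}\,\rceil<a$ and $\epsilon=1/20$. Obtain $X$ from SelfPlay. Obtain $S$ from [6] with budget $a-s$, accuracy $\epsilon_0$ and failure probability $1/(20n)$. Return $A=S\cup X$, and suppose that both subroutines succeed.

Put $\nu'=\mathbb E_\pi\min\{1,Y\}$. The set $X$ meets $\pi$ with probability at least $1-e^{-Y}\ge\frac12\min\{1,Y\}$, so $n\nu'\le2\,OPT_a$. Also, $H(\bar y)\le\theta\nu'$.

Apply (8) with $K=\theta$. The quantity $\min\{1,\theta\phi(r_A)\}$ equals $1$ when $r_A\le\theta-1$. If $\pi$ meets $A$ but $r_A>\theta-1$, then $Y>1$ and $\xi>\theta-1$. This event has probability at most $e^{1-\theta}\nu'$. Hence
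$$\mathbb E_X\operatorname{val}(A)\ge\sigma(S)-2\Big(\frac e\rho+\frac{1.3\,\theta^2b}s\Big)OPT_a.$$
Here $\sigma(S)\ge(1-1/e-\epsilon_0)(1-s/a)OPT_a$. The quantities $s/a$, $\theta^2b/s$ and the total failure probability are all $O(\log\rho/\sqrt\rho)$. ∎

**Remark.** With an optimal $S$, the proof of (b) shows that $VAL/OPT_a\to1$ as $\rho\to\infty$. Since $\operatorname{val}(A)\le\sigma(A)$, the hardness of maximum coverage [21] rules out a limiting ratio above $1-1/e$.

## VI. Comparison with the Best Possible Guarantees

In this section $\Delta=\max\{0,1-b/a\}$, and all edge probabilities are $1$. The constructions use only the nearest-seed rule, so they apply to every GCIC model.

We use Zuckerman's theorem [22] in the following form. It is NP-hard to distinguish $N$-vertex graphs that have an independent set of size at least $N^{2/3}$ from those that have none larger than $N^{1/3}$.

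**Theorem 3.** Fix a GCIC model and a rational $r>0$. Unless NP = RP, no randomized polynomial-time algorithm guarantees
$$\mathbb E\operatorname{val}(A)\ge\Big(\frac{2\Delta}{1+\Delta}+n^{-1/30}\Big)VAL$$
on all instances with $b=ra$.

*Proof.* Let $\Gamma$ be a graph with $N$ vertices, where $N$ is large. Let $a$ be the largest integer at most $N^{2/3}$ for which $b=ra$ is an integer. Put $q=\max\{2,\lfloor2r\rfloor\}$ and $L=2a^2+1$. Then
$$\max\{0,q-2r\}=2\Delta,\qquad q-r\ge\tfrac12,\qquad\frac{2\Delta}{1+\Delta}(q-r)=2\Delta.$$
Let $\mathcal E$ consist of the edges of $\Gamma$ and all singletons $\{u\}$.

**Construction.**

- For each vertex $u$ and each $t\in[q]$, create a *cell* of $L$ hubs $h(u,t,j)$, $j\in\mathbb Z_L$. Each hub points to $M$ leaves of its own.
- For each vertex $u$, create a *vertex node* $x_u$. Join it to every hub $h(u,t,j)$ by a separate directed path of length $L+1$.
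- For $e\in\mathcal E$, $t\in[q]$ and $i\in\mathbb Z_L$, create an *edge node* $z(e,t,i)$. For each $u\in e$ and each $j$, join it to $h(u,t,j)$ by a separate directed path of length $1+((j-i)\bmod L)$.

Hubs, leaves and interior path nodes are called *private*, and each belongs to one hub. Let $M=O(N^2L^3)$ be the number of non-leaf nodes, and let $\kappa=LM$ be the number of leaves in a cell. Then $n=O(N^{25/3})$.

**Independent sets give good commitments.** Suppose the leader seeds $x_u$ for the vertices $u$ of an independent set of size $a$. These seeds reach $qa$ cells, and any other node reaches leaves in at most one of those cells. So
$$VAL\ge(q-r)\,a\kappa.\tag{9}$$

**Good commitments give independent sets.** Let $|A|\le a$. Take a maximal matching among the vertices $u$ with $x_u\in A$. The unmatched vertices form an independent set $I(A)$. Build a set $B^+$ disjoint from $A$ as follows.

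- For each matching edge or unmatched singleton $e$, and each $t$, add some $z(e,t,i)\notin A$. For $u\in e$, this node is strictly nearer than $x_u$ to every hub $h(u,t,j)$.
- For each $z(e,t,i)\in A$, add $z(e,t,i+d)$, where $d\ge1$ is least such that this node is outside $A$. Then $d\le a$. The new node is strictly nearer to every hub that $z(e,t,i)$ reaches, except the at most $2a$ hubs with $(j-i)\bmod L<d$.

Call these excepted hubs, and the hubs of private seeds in $A$, *exceptional*. There are at most $2a^2$ of them. Their leaves and all non-leaf nodes together number at most $(2a^2+1)M=\kappa$.

Since $q\ge2$, we have $|B^+|\le b^+:=q(a+|I(A)|)/2$. The set $A$ reaches at most $qaL$ hubs. Assign each non-exceptional one to a node of $B^+$ that is strictly nearer to it than all of $A$. Let the follower seed the $b$ nodes of $B^+$ with the most assigned hubs, or all of $B^+$ if it has fewer.

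Because $b^+\ge qa/2$, the number of non-exceptional hubs left to the leader is at most
$$qaL\max\{0,1-b/b^+\}\le2L\max\{0,b^+-b\}.$$
Therefore
$$\operatorname{val}(A)\le\big(2\Delta a+q|I(A)|+1\big)\kappa.\tag{10}$$

**Deciding the gap problem.** Suppose $\Gamma$ has an independent set of size at least $N^{2/3}$. By (9) and (10), the assumed algorithm gives
$$\mathbb E|I(A)|\ge\frac{a\,n^{-1/30}/2-1}q=\Omega(N^{7/18}).$$
Since $|I(A)|\le N$, polynomially many runs produce an independent set larger than $N^{1/3}$ with high probability. This puts the gap problem in RP. ∎

The same cyclic gadget, a form of Condorcet's paradox, shows that Theorem 1(a) has the right order.

**Theorem 4.** For all $a,b\ge1$ and $\epsilon>0$, some network has $VAL\le(\Delta+\epsilon)OPT_a$ under every GCIC model.

*Proof.* Use one cell with its $L$ edge nodes and no vertex node. Take $L>a$ with $L\ge(2a^2+1)/\epsilon$, and again let $M$ be the number of non-leaf nodes. Then $OPT_a\ge LM$. For any $A$, the set $B^+$ above has at most $a$ nodes, and its best $b$ leave the leader at most $\Delta L$ non-exceptional hubs. So $\operatorname{val}(A)\le(\Delta L+2a^2+1)M$. ∎

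**Remark.** For fixed $b/a<1$, inequalities (9) and (10) also make it NP-hard to estimate $VAL$ within a constant ratio better than $2\Delta/(1+\Delta)$. By Theorem 1(a), an estimate of $OPT_a$ achieves ratio $\Omega(\Delta)$. The best ratio for estimating $VAL$ is therefore $\Theta(\Delta)$ in every fair model.

**Remark.** Fairness cannot simply be dropped. Let $a+1$ sources all point to the same $M$ sinks, and let the follower win all ties, as in the version of COICM analyzed in [1]. One unseeded source then leaves the leader only its own seeds. So $VAL\le a$ while $OPT_a>M$, even for $b=1$.

## VII. Conclusion

The first mover's prospects in competitive influence maximization change sharply at equal budgets. Without a budget advantage, the leader may lose almost everything, and its problem is hard to approximate within a polynomial factor. With an advantage $\Delta$, its worst-case share of the monopoly optimum is $\Theta(\Delta)$ in every fair GCIC model. In the Distance-based and Wave propagation models, any fixed advantage yields a constant-factor approximation in $O((m+n)\log n)$ time.

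Two gaps remain for efficient algorithms facing an unrestricted follower. In ranked models we achieve $\Omega(\Delta^2)$, although seed sets achieving $\Omega(\Delta)$ exist. In arbitrary fair models, our algorithm requires $a>12b$.
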